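\documentclass{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Ar}{\mathfrak{N}}
\newcommand{\Ind}{\mathfrak{S}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\BIT}{\mathsf{BIT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{The Complexity of the Feferman-Vaught Decomposition for Elementarily Decidable Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that if a first-order theory in a finite signature is decidable in elementary time, then Feferman-Vaught decompositions for products of its models are computable in elementary time. Hence direct products and direct powers preserve elementary decidability, as do generalised powers over an elementarily decidable index structure. The proof shows that formulae of size polynomial in $q$ interpret, with parameters, in every structure of the signature with at least two elements, an initial segment of arithmetic at least as long as the number of its $q$-types. We apply the result to symbolic finite automata with arbitrarily quantified cardinality constraints.
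\end{abstract}

\section{Introduction}
\label{section:intro}

The theorem of Feferman and Vaught \cite{FV}, which extends work of Mostowski \cite{Mos}, reduces the first-order theory of a product of structures to the theories of the factors and the monadic second-order theory of the indices. This method gives the decidability of Skolem arithmetic, and it underlies several logics for arrays and for words over infinite alphabets. In particular, B\`es \cite{Bes} related definability in generalised weak powers to automata whose transitions are labelled by formulae, now called symbolic finite automata (SFAs).

The reduction is expensive. Dawar, Grohe, Kreutzer and Schweikardt \cite{DGKS} proved that, in general, no tower of exponentials of fixed height bounds the size of the decomposition. So the theorem transfers decidability, but it does not say whether a power of a structure with an elementary decision procedure again has one.

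Positive results are known under three kinds of restrictions. The first is on the formulae. Raya \cite{Raya} decomposed the satisfiability problem of SFAs with quantifier-free cardinality constraints into existential theories, and suggested the blow-up above as a reason for the lack of complexity results in the area. Hague, Je\.z and Lin \cite{HJL} obtained such bounds for parametric symbolic grammars, and Sankaran \cite{San} gave elementary decompositions of sums for a fixed number of quantifier alternations. The second restriction is on the structures, for instance to bounded degree \cite{HHS}; see \cite{GPSST} for related results on model checking sparse graphs. The third is due to Rackoff \cite{Rac,FR}, whose work is the closest to ours. He obtained elementary procedures for weak direct powers under extra hypotheses on the base structure, notably an elementary bound on the number of its Ehrenfeucht-Fra\"iss\'e types. Such bounds have been established for individual structures. To our knowledge, it was not known whether any restriction is needed.

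Our \textbf{main contribution} is that none is. Let $T$ be any theory in a finite signature, complete or not. If $T$ is decidable in time $t(n)$, then the number of $q$-types in a model of $T$ is at most
\[
2^{O(t(\poly(q))^2)}
\]
(Theorem~\ref{thm:types}). It follows that if $T$ is decidable in $k$-fold exponential time, $k \ge 1$, then decompositions valid for all products of models of $T$ are computable in $(2k+1)$-fold exponential time (Theorem~\ref{thm:fv}). Thus the blow-up of \cite{DGKS} can occur only over classes of factors whose own theory is not elementarily decidable. Corollary~\ref{cor:products} deduces that elementary decidability is preserved by direct products, by direct powers, by weak direct powers with a named base point, and by generalised powers over an elementarily decidable index structure. Corollary~\ref{cor:sfa} treats the automata of \cite{Raya} with arbitrary quantifiers in the constraints.

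The bound on types comes from an interpretation of arithmetic. Lower bounds for particular theories are traditionally proved by using special features of their models to define long initial segments of arithmetic, or similar objects, by short formulae \cite{FiR,CH}. We show that having many types is always enough (Theorem~\ref{thm:interpretation}). A type is a set of simpler types, so the task is to carry arithmetic from a finite set to an arbitrary family of its subsets, by a formula of constant size (Theorem~\ref{thm:numbering}). We do this with tools from derandomisation and learning theory, which are credited where they are used.

\textbf{Organisation of the paper.} Section~\ref{section:products} defines generalised products and types. Section~\ref{section:arithmetic} collects facts on finite arithmetic. Sections~\ref{section:short} and~\ref{section:sets} carry arithmetic to families of short strings and then to all families of sets. Section~\ref{section:types} bounds the number of types. Section~\ref{section:fv} gives the decomposition, and Section~\ref{section:sfa} applies it to SFAs. Section~\ref{section:conclusion} lists some remaining questions.

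\section{Generalised Products and Types}
\label{section:products}

We fix a finite relational signature with equality; functions and constants are replaced by their graphs. To decide a theory is to decide whether a given sentence holds in all its models. Time is deterministic, and time bounds $t$ are non-decreasing with $t(n) \ge n$. We put $\exp_0(n) = n$ and $\exp_{k+1}(n) = 2^{\exp_k(n)}$. A theory or problem is \emph{elementary} if it is decidable in time $\exp_k(\poly(n))$ for some $k$. Logarithms are binary and $[n] = \{1,\ldots,n\}$.

\begin{definition}[\cite{FV}]
An \emph{index structure} $\Ind$ on a set $I$ expands the Boolean algebra of all subsets of $I$ by finitely many sorts and relations. The \emph{generalised product} of structures $(A_i)_{i \in I}$ over $\Ind$ adds to $\Ind$ a sort of \emph{element variables} ranging over $\prod_i A_i$. Its atomic formulae are those of $\Ind$ and the set interpretations $S = \sem{\varphi(\overline{x})}$, where $\varphi$ is any first-order formula of the factors and
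\[
\sem{\varphi(\overline{a})} = \{ i \in I \mid A_i \models \varphi(\overline{a}(i)) \}.
\]
All sorts may be quantified. If all factors are equal, we speak of a \emph{generalised power}.
\end{definition}

\begin{example} \label{ex:counting}
The \emph{counting index structure} adds the sort $(\N,+)$ and the relation $|S| = z$, which says that $S$ is finite and has $z$ elements. The direct product is obtained by reading $R(\overline{x})$ as $\sem{R(\overline{x})} = I$. If a base point $e \in A$ is named in the signature, the weak direct power of $A$ is obtained by restricting element variables to those $x$ for which $\sem{x \neq e}$ is finite. For $A = (\N,+,0)$ and $I = \N$ this is Skolem arithmetic.
\end{example}

\begin{definition}
Let $q \ge 1$, $0 \le j \le q$ and $\overline{a} \in A^j$. If $j = q$, the \emph{$q$-type} $\tp(\overline{a})$ is the set of atomic formulae in $x_1,\ldots,x_q$ satisfied by $\overline{a}$. If $j < q$, then
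\[
\tp(\overline{a}) = \{ \tp(\overline{a}b) \mid b \in A \}.
\]
We write $\Theta_j(A)$ for the finite set of $q$-types of $j$-tuples, and call $N_A(q) = \max_j |\Theta_j(A)|$ the \emph{number of $q$-types} of $A$.
\end{definition}

The type of a $j$-tuple determines which formulae of quantifier rank at most $q-j$ it satisfies. Each type $\theta$ is defined by its Hintikka formula $\chi_\theta$. This is a conjunction of literals if $j = q$, and otherwise
\begin{equation} \label{eq:hintikka}
\chi_\theta = \bigwedge_{\theta' \in \theta} \exists x_{j+1}.\, \chi_{\theta'} \;\land\; \forall x_{j+1}. \bigvee_{\theta' \in \theta} \chi_{\theta'}.
\end{equation}

\section{Definability in Finite Arithmetic}
\label{section:arithmetic}

Let $\Ar_s = (\{0,\ldots,2^s-1\}, <, \BIT)$, where $\BIT(x,i)$ says that bit $i$ of $x$ is one. We identify its domain with $\bits^s$. Addition and multiplication are first-order definable in $\Ar_s$, and so is $\Ar_{cs}$, on $c$-tuples, for every constant $c$ \cite{Imm,Sch}. We may therefore quantify over strings of length $O(s)$, which we call \emph{numbers}. A longer string, of length at most $2^{O(s)}$, is represented by the set of positions of its ones.

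In Sections~\ref{section:arithmetic} to~\ref{section:sets} we work inside an arbitrary finite structure in which a copy of $\Ar_s$, $s \ge 1$, is definable. \emph{Definable} always means by a first-order formula of bounded length with parameters, where a domain may be a set of tuples modulo a definable equivalence. Precisely, the lengths of the formulae that a statement produces are bounded in terms of the lengths of those it assumes and the constants hidden in its uses of $O(\cdot)$ and $\poly(\cdot)$. They do not depend on $s$ or on the ambient structure.

Parameters may be chosen non-constructively. A \emph{definable family} consists of the sets defined by one formula as some of its variables range over a definable set. An operation on such a family uses the same formula and parameters for all members. We assume that $s$ is large: for bounded $s$ the families below have bounded size, and their members can be named by parameters.

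\begin{lemma} \label{lem:tools} ~
\begin{enumerate}
\item[(a)] A logspace function of definable strings of length $\poly(s)$ is definable.
\item[(b)] If $Z \subseteq \bits^\ell$, then $z \mapsto z \bmod p$ is injective on $Z$ for some $p \le \max(7, \ell |Z|^2)$. Remainders are computable in logspace.
\item[(c)] If a definable set of numbers has at most $\poly(s)$ elements, then the sorted list of its elements is a definable string.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This is Nepomnja\v{s}\v{c}i\u{\i}'s argument \cite{Nep}. A configuration has $O(\log s)$ bits, so a number can hold $\sqrt{s}$ configurations. Nesting a constant number of times the statement that there is such a sequence, each entry leading to the next, defines reachability in $\poly(s)$ steps.

(b) The product of the positive differences of members of $Z$ is at most $2^{\ell|Z|^2/2}$, and $\mathrm{lcm}(1,\ldots,n) \ge 2^n$ for $n \ge 7$ \cite{Nair}. So some $p$ in the stated range divides no difference. Integer division is in logspace by \cite{CDL}.

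(c) It suffices to count the elements below a given one. Guess a modulus $p \le \poly(s)$ that is injective on the set, which exists by (b), and count the residues by (a).
\end{proof}

A \emph{hash function} from $\bits^v$ to $\bits^u$ is an affine map over $\mathbb{F}_2$ with a Toeplitz matrix. It is described by $O(u+v)$ bits and is evaluated in logspace. The values of a random hash function are uniform and pairwise independent. For a hash function $\sigma$ from $\bits^v$ to $\bits^{v+3}$, let $S_{\sigma,j}$ be the set of points whose image starts with $j$ zeros. For $p \in U \subseteq \bits^v$, the union bound and Chebyshev's inequality give
\begin{gather}
\Pr_\sigma[S_{\sigma,j} \cap U = \{p\}] \ge 2^{-j}\,(1 - |U|2^{-j}), \label{eq:isolate} \\
1 - 2^j/|U| \;\le\; \Pr_\sigma[S_{\sigma,j} \cap U \neq \emptyset] \;\le\; |U|2^{-j}. \label{eq:hit}
\end{gather}

We use the following theorem of Ajtai \cite{Ajt}. There is a first-order sentence, about an initial segment of arithmetic with one extra unary predicate, that is true whenever the predicate has density at least $2/3$ and false whenever it has density at most $1/3$. Hashing, as in \cite{Sto83}, turns this into a multiplicative estimate.

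\begin{lemma} \label{lem:count}
For a definable set of numbers $X$ there is a definable number $\est(X)$ with $|X| \le \est(X) \le 18|X|$.
\end{lemma}
\begin{proof}
Put $\est(\emptyset) = 0$. Otherwise let $j$ be least such that Ajtai's sentence is false for $\{\sigma \mid S_{\sigma,j} \cap X \neq \emptyset\}$. By (\ref{eq:hit}), this $j$ exists and $|X|/3 < 2^j < 6|X|$. Put $\est(X) = 3 \cdot 2^j$.
\end{proof}

\begin{definition}
For $s' \ge s$, arithmetic \emph{extends to $s'$ bits} if a copy of $\Ar_{s'}$ and the inclusion of $\Ar_s$ in it are definable. A definable family $W$ \emph{can be numbered} if, for some such extension, an injection $W \to \Ar_{s'}$ is definable.
\end{definition}

\section{Numbering Families of Short Strings}
\label{section:short}

A family may have far more members than there are numbers, so the new numbers must be represented by members of the family. We first do this for families that contain a large error-correcting code. The \emph{distance} of two functions on a finite domain is the fraction of arguments at which they differ. The construction is Trevisan's extractor \cite{Tre}, that is, the generator of Nisan and Wigderson \cite{NW} applied to a codeword, with the polynomial designs analysed by Hartman and Raz \cite{HR}.

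\begin{lemma} \label{lem:code}
Let $F$ be a definable family of functions $\bits^\lambda \to \bits$, and let $d \ge 2$ satisfy $(\lambda \log d)^2 = O(s)$. Suppose that some subfamily $F_0$, not necessarily definable, has at least $2^d$ members with pairwise distance at least $1/16$. Then arithmetic extends to at least $d$ bits.
\end{lemma}
\begin{proof}
We may assume $d > s$. Put $k = \lceil 64 \log d \rceil$ and take a prime $n$ between $k(\lambda+1)$ and $2k(\lambda+1)$, so that $n^2 = O(s)$. For $f \in F$ define a function on $n$ bits, ignoring the surplus ones, by
\[
f^*(x_1,\ldots,x_k,b_1,\ldots,b_k) = b_1 f(x_1) \oplus \cdots \oplus b_k f(x_k).
\]
For distinct $f,g \in F_0$, the correlation $\mathbb{E}(-1)^{f^* + g^*}$ is the probability that $f$ and $g$ agree at all the $x_i$. It is therefore at most $(15/16)^k \le d^{-4}$.

Choose $L = un^a$, with integers $1 \le u < n$ and $a \ge 0$, such that $d/20 < L \le d/10$. For $0 \le i < L$, let $P_i$ be the polynomial over $\mathbb{F}_n$ whose coefficients are the base-$n$ digits of $i$. Let $E_{ij} \subseteq \mathbb{F}_n$ be the set on which $P_i$ and $P_j$ agree. Fix $j$. A set $E$ with $|E| \le a$ is contained in $E_{ij}$ for exactly $Ln^{-|E|}$ values of $i$, and a larger set only for $i = j$. Hence
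\begin{equation} \label{eq:design}
\sum_{i \neq j} 2^{|E_{ij}|} \le \sum_{E \subseteq \mathbb{F}_n} L n^{-|E|} = L(1+1/n)^n < 3L.
\end{equation}
For a table $r : \mathbb{F}_n^2 \to \bits$, put $r_i = (r(\xi,P_i(\xi)))_{\xi \in \mathbb{F}_n}$, and let
\[
H = \{ (f^*(r_0),\ldots,f^*(r_{L-1})) \mid f \in F,\ r \text{ a table} \} \subseteq \bits^L.
\]
Tables and indices are numbers, so $H$ is a definable family by Lemma~\ref{lem:tools}(a).

We claim that $|H| > 2^{L-1}$. Suppose not, and let $f \in F_0$. For a random table $r$ and random bits $b_i$, consider the event
\[
(f^*(r_0),\ldots,f^*(r_{j-1}),b_j,\ldots,b_{L-1}) \in H.
\]
Its probability is at most $1/2$ for $j = 0$ and is $1$ for $j = L$, so it increases by at least $1/(2L)$ from some $j$ to $j+1$. Predict $f^*(r_j)$ to be $b_j$ if the event for $j$ occurs, and $1-b_j$ otherwise. This is correct with probability at least $1/2 + 1/(2L)$. Fix the bits $b_i$, and the entries of $r$ outside the graph of $P_j$, without lowering this probability. The prediction becomes a function of $r_j$ whose correlation with $f^*$ is at least $1/L$.

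For $i < j$, the value $f^*(r_i)$ now depends on only $|E_{ij}|$ bits of $r_j$. The predictor is thus determined by $j$, the bits $b_i$ and truth tables of total size less than $3L$, by (\ref{eq:design}). So at most $L2^{4L}$ predictors arise as $f$ ranges over $F_0$. If one of them serves $K$ members of $F_0$, then the Cauchy-Schwarz inequality, applied to the sum of their functions $(-1)^{f^*}$, gives
\[
(K/L)^2 \le K + K^2 d^{-4} \le K + K^2/(2L^2).
\]
Hence $K \le 2L^2$ and $2^{10L} \le 2^d \le 2L^3 2^{4L}$, a contradiction.

By the claim, every string of length $L$ is the exclusive or of two members of $H$. Concatenating twenty such strings, we get all strings of length $20L > d$ as a definable family. Their order is lexicographic. The inclusion of $\Ar_s$ is defined by comparing bits. Finally, $\BIT(x,y)$ holds when $y$ has the same bits as an old number $i < 20L$ and $x$ has a one in position $i$.
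\end{proof}

\begin{lemma} \label{lem:short}
A definable family $Z$ of strings of length $\ell \le \poly(s)$ can be numbered. Consequently, its definable subfamilies have definable estimates as in Lemma~\ref{lem:count}. The same holds for a definable family of sets of at most $\poly(s)$ numbers each.
\end{lemma}
\begin{proof}
Let $d = \log|Z| \le \ell$. Let $p_i$ be the $i$-th prime, where $i$ takes $2^{\lceil \log 2\ell \rceil}$ values, and let $f_z(i,b)$ be the inner product over $\mathbb{F}_2$ of $z \bmod p_i$ and a string $b$ as long as the largest $p_i$. The difference of two members of $Z$ has fewer than $\ell$ prime divisors, so these functions have pairwise distance at least $1/4$. They are definable, and both $\lambda$ and $\log d$ are $O(\log s)$. Using Lemma~\ref{lem:code} if $d > s$, we extend arithmetic to $s' \ge d$ bits. The modulus of Lemma~\ref{lem:tools}(b) now has $O(s')$ bits. Taking it as a parameter gives the injection. The last statement follows from Lemma~\ref{lem:tools}(c).
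\end{proof}

\section{Numbering Arbitrary Families of Sets}
\label{section:sets}

\begin{theorem} \label{thm:numbering}
Every definable family $W$ of subsets of $\Ar_s$ can be numbered.
\end{theorem}

A member of $W$ is a string of length $2^s$. First-order logic cannot compute parities of that length, so we can neither encode nor hash it in the usual way. Instead we use quantification over $W$. Most of the work concerns the case $\log|W| \le \poly(s)$, to which the general case is reduced at the end of the section.

The first step turns $W$ into a code without losing any member. It rests on an orientation of the one-inclusion graph with small out-degree. Such orientations exist by the work of Haussler, Littlestone and Warmuth \cite{HLW}; here we need a definable one. Labels are read off the orientation in the manner of Cole and Vishkin \cite{CV}.

\begin{lemma} \label{lem:encode}
Let $W$ be a definable family of subsets of $\bits^v$, where $v \le s$ and $\log|W| \le \poly(s)$. There are definable functions $f_w : \bits^\lambda \to \bits^{\poly(s)}$, for $w \in W$, with $\lambda = O(v)$ and pairwise distance at least $1/8$.
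\end{lemma}
\begin{proof}
Let $D = \lceil \log|W| \rceil$. For $S = S_{\sigma,j}$ put $W_S = \{ w \cap S \mid w \in W \}$. For $y \in W_S$ and $r \le D+1$ put
\[
B_r(y) = \{ x \sd y \mid x \in W_S,\ |x \sd y| \le r \}, \qquad
B_r(y,p) = \{ u \in B_r(y) \mid p \in u \}.
\]
For all $\sigma,j,y,r,p$, these are subfamilies of a single definable family of sets of size at most $D+1$. Lemma~\ref{lem:short} therefore provides estimates for them. Call a point $p$ \emph{marked for $y$} if
\[
72\,\est(B_r(y,p)) \ge \est(B_r(y)) \quad \text{for some } r \le D+1.
\]
This inequality holds if $p$ lies in at least a quarter of the members of $B_r(y)$. Conversely, it implies that $p$ lies in at least a $1/1296$ fraction of them, which is possible for at most $1296r$ points. So $O((D+1)^2)$ points are marked for $y$. The \emph{label} of $y$ lists these points and records which of them belong to $y$. By Lemma~\ref{lem:tools}(c) it is a definable string of length $\poly(s)$.

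We show that $y,z \in W_S$ with $y \sd z = \{p\}$ have different labels. Let $c_r$ count the $x \in W_S$ that differ from $y$, or equivalently from $z$, at no more than $r$ points other than $p$. Since $1 \le c_r \le 2^D$, there is $r \le D$ with $c_{r+1} \le 2c_r$. Each $x$ differs at $p$ from exactly one of $y$ and $z$. By symmetry, assume that at least half of the $x$ counted by $c_r$ differ there from $y$. Then
\[
|B_{r+1}(y,p)| \ge c_r/2 \ge c_{r+1}/4 \ge |B_{r+1}(y)|/4.
\]
So $p$ is marked for $y$, and the label of $y$ makes a statement about $p$ that is false for $z$.

Let $f_w(\sigma)$ be the sequence of the labels of $w \cap S_{\sigma,j}$ for $j \le v+1$. Given $w \neq w'$, choose $j$ such that $\mu = |w \sd w'|\,2^{-j}$ lies in $(1/4,1/2]$. By (\ref{eq:isolate}), with probability at least $\mu(1-\mu) \ge 1/8$, the set $S_{\sigma,j}$ contains exactly one point of $w \sd w'$. In that case $f_w(\sigma) \neq f_{w'}(\sigma)$.
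\end{proof}

Next we shorten the codewords by sampling. Independent sample points would take too many bits to describe, since $\log|W|$ may be much larger than $s$. We use a recursive form of the Nisan-Wigderson construction, in the spirit of \cite{ISW,TUZ}, and analyse it with the halving algorithm \cite{Lit}.

\begin{definition}
Fix an integer $D \ge 1$. A \emph{sampler} on $\bits^\lambda$ assigns a list $A_\tau$ of points to each seed $\tau$. It has \emph{error} at most $\eta$ if every set $F$ of at most $2^D$ functions on $\bits^\lambda$ has a randomised decoder with the following property. For every $f \in F$, given a random seed $\tau$, the values of $f$ on $A_\tau$ and an independent uniform point $x$, the decoder outputs $f(x)$ with probability at least $1-\eta$.
\end{definition}

Decoders are used only in the analysis and need not be definable. The \emph{trivial sampler} lists all points and has error $0$.

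\begin{lemma} \label{lem:step}
Let $c_1,\ldots,c_L \in [Q]^\lambda$ pairwise agree in at most $\lambda'$ coordinates. From a sampler on $\bits^{\lambda'}$ with error $\eta'$ one obtains a sampler on $\bits^\lambda$ with error at most $D/L + L\eta'$. Its seeds are longer by $Q\lambda + \lceil \log L \rceil$ bits, and the indices of its lists by $\lceil \log L \rceil$ bits.
\end{lemma}
\begin{proof}
A seed consists of $j \in [L]$, a table $r : [\lambda] \times [Q] \to \bits$ and a seed $\tau'$ of the given sampler. Put $r_i = (r(\xi,c_i(\xi)))_{\xi \in [\lambda]}$. For $i \neq j$ and $z \in \bits^{\lambda'}$, obtain $e_i(z)$ from $r_i$ by overwriting the coordinates where $c_i$ and $c_j$ agree with the initial bits of $z$. The new list consists of the points $e_i(z)$ for $i \neq j$ and $z$ in $A_{\tau'}$.

Given $x$, the decoder forms the table $r^x$ by overwriting each entry $(\xi,c_j(\xi))$ of $r$ with $x(\xi)$. Then $r^x_j = x$. For $i \neq j$ we have $r^x_i = e_i(z_i)$, where $z_i$ consists of the relevant bits of $x$, padded with random bits. For fixed $j$ and $r$, the point $z_i$ is uniform and independent of $\tau'$. So the given sampler's decoder for $\{g \circ e_i \mid g \in F\}$ recovers $f(r^x_i)$ except with probability $\eta'$. Our decoder does this for all $i < j$. It then outputs the most frequent value at $x$ among the members of $F$ consistent with the recovered values, breaking ties by a fixed rule.

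Except with probability $L\eta'$, all recovered values are right. The output is then the $j$-th prediction of the halving algorithm for $f$ on the sequence $r^x_1,\ldots,r^x_L$. Each wrong prediction of that algorithm at least halves the set of consistent functions, so it makes at most $D$ of them on any sequence. The table $r^x$ is uniform and independent of $j$. Hence the $j$-th prediction is wrong with probability at most $D/L$.
\end{proof}

\begin{lemma} \label{lem:condense}
Let $W$ be a definable family of subsets of $\Ar_s$ with $\log|W| \le \poly(s)$. There are definable maps $C_\tau : W \to \bits^{\poly(s)}$, indexed by numbers $\tau$, such that every $V \subseteq W$ satisfies $|C_\tau(V)| \ge |V|/4$ for some $\tau$.
\end{lemma}
\begin{proof}
We shorten the members of $W$ in two rounds. In each round we take the functions $f_w$ of Lemma~\ref{lem:encode}, an integer $D \le \poly(s)$ such that the family has at most $2^D$ members, and a definable sampler with seeds of length $O(s)$ and error at most $1/32$. Let $g_\tau(w)$ be the set of pairs $(a,b)$ such that $f_w$, at the entry of $A_\tau$ with index $a$, has a one in position $b$.

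Every subfamily $V$ satisfies $|g_\tau(V)| \ge |V|/2$ for some $\tau$. Indeed, once $\tau$ and the decoder's coins are fixed, $g_\tau(w)$ determines a decoded function. By Markov's inequality, this function is at distance less than $1/16$ from $f_w$ with probability at least $1/2$. So one choice of $\tau$ and coins achieves this for at least half of $V$. These members have different images, because their codewords are at distance at least $1/8$.

\emph{First round.} Here $\lambda = O(s)$. Adding dummy coordinates, we assume that $\lambda \ge s$ is a power of $4$. Put
\[
h = \lceil 0.3 \log s \rceil, \qquad \lambda_i = \lambda/4^i, \qquad K = 32hD, \qquad L_i = K^{2^i}.
\]
Then $\lambda_h$ has order $s^{0.4}$, and $\sum_{i<h} \lceil \log L_i \rceil = O(s^{0.3}\log s)$. For $i < h$, apply a random hash function with values in $\bits^{8\lambda_i} = [256]^{\lambda_i}$ to $L_i$ distinct strings of length $\lceil \log L_i \rceil$. Two of the resulting words agree in more than $\lambda_i/4 = \lambda_{i+1}$ coordinates with probability at most $2^{\lambda_i}256^{-\lambda_i/4} = 2^{-\lambda_i}$. As $L_i^2 < 2^{\lambda_i}$, some hash function gives no such pair. These $h$ hash functions take $O(s)$ bits altogether and become one parameter.

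Start from the trivial sampler on $\bits^{\lambda_h}$ and apply Lemma~\ref{lem:step} for $i = h-1,\ldots,0$. The error is at most
\[
\sum_{i<h} \frac{D}{L_i}\, L_0 \cdots L_{i-1} = \frac{hD}{K} = \frac{1}{32}.
\]
Seeds have $O(s)$ bits and indices have $O(s^{0.4})$ bits. To define the entry with a given index, guess all the intermediate points, which take $\sum_i \lambda_i = O(s)$ bits, and check in logspace that each is obtained from the preceding one.

\emph{Second round.} Let $W'$ consist of the sets $g_\tau(w)$ of the first round, for all $\tau$ and $w$. It is a definable family of subsets of $\bits^v$ with $v = O(s^{0.4})$, and $\log|W'| \le \poly(s)$. For this family $\lambda = O(s^{0.4})$. Take a prime $Q$ between $\lambda$ and $2\lambda$, and put $L = 32D$. Let $c_i$ list the values, at $\lambda$ fixed points of $\mathbb{F}_Q$, of the polynomial given by the base-$Q$ digits of $i-1$. These words pairwise agree in at most $\lambda' = \lfloor \log L \rfloor$ coordinates. One application of Lemma~\ref{lem:step} to the trivial sampler gives error at most $1/32$, seeds of length $O(s)$ and indices of length $O(\log s)$. The values of the resulting maps $g'_{\tau'}$ are therefore strings of length $\poly(s)$.

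The maps $g'_{\tau'} \circ g_\tau$ are as required.
\end{proof}

\begin{lemma} \label{lem:moderate}
Theorem~\ref{thm:numbering} holds if $\log|W| \le \poly(s)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:short} to the family of all strings $C_\tau(w)$. For a definable $V \subseteq W$, the quantity $E(V) = 4\max_\tau \est(C_\tau(V))$ is then definable, and $|V| \le E(V) \le 72|V|$. This allows us to run an approximate halving algorithm inside the structure.

View the members of $W$ as strings. For $w \in W$, a position $p$ and a bit $b$, let $V_b$ consist of the members that agree with $w$ before $p$ and have $b$ at $p$. Predict the bit $b$ with the larger $E(V_b)$, and $0$ in case of a tie. Let $M(w)$ be the definable set of positions at which the prediction differs from $w$.

The map $M$ is injective. Indeed, at the first position where $w$ and $w'$ differ, they receive the same prediction, and it is wrong for exactly one of them. If a prediction $b$ is wrong, then $|V_b| \ge |V_{1-b}|/72$, so at most a $72/73$ fraction of the consistent members remain consistent. Hence $|M(w)| = O(\log|W|) \le \poly(s)$, and Lemma~\ref{lem:short} numbers the sets $M(w)$.
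\end{proof}

For larger families we can afford to lose a factor $s+1$ in $\log|W|$. It is then enough to look at a single Hamming ball, an idea also used for constant-depth dictionaries \cite{AMRT}.

\begin{proof}[Proof of Theorem~\ref{thm:numbering}]
Let $d = \log|W| \le 2^s$. By Lemma~\ref{lem:moderate} we may assume $d > s^4$. The lexicographically first $2^{s^4}$ members of $W$ form a family definable with one parameter. Numbering it by Lemma~\ref{lem:moderate} extends arithmetic to $s_1 \ge s^4$ bits.

Let $\beta_j$ be the largest size of a ball $\{x \in W \mid |x \sd y| < 2^j\}$ with $y \in W$. Since $\beta_0 = 1$ and $\beta_{s+1} = 2^d$, some $j \le s$ has $\beta_{j+1}/\beta_j \ge 2^{d/(s+1)}$. Take a ball attaining $\beta_{j+1}$, with centre $y$. In it take a maximal subfamily $W_0$ whose members pairwise differ in at least $2^j$ points. By maximality, $|W_0| \ge \beta_{j+1}/\beta_j$.

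With $y$ and $j$ as parameters, define $f_w(\sigma)$, for $w \in W$, to be $1$ if $w \sd y$ meets $S_{\sigma,j+3}$ and $0$ otherwise. For distinct $w,w' \in W_0$, the set $U = (w \sd y) \cup (w' \sd y)$ has fewer than $2^{j+2}$ points. We have $f_w(\sigma) \neq f_{w'}(\sigma)$ whenever $S_{\sigma,j+3} \cap U$ is a single point of $w \sd w'$. By (\ref{eq:isolate}), this has probability at least $2^j \cdot 2^{-j-3} \cdot \frac12 = \frac{1}{16}$.

Here $\lambda = O(s)$ and $\log d \le s$, so Lemma~\ref{lem:code} applies over $\Ar_{s_1}$. It extends arithmetic to $s_2 \ge \max(s_1, d/(s+1))$ bits. Now $d \le s_2^2$, and Lemma~\ref{lem:moderate} over $\Ar_{s_2}$ numbers $W$.
\end{proof}

\section{The Number of Types of a Decidable Theory}
\label{section:types}

We apply Theorem~\ref{thm:numbering} once for each level of types. To keep the tuples that represent numbers from growing at each step, we use a normal form.

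\begin{definition}
A \emph{chart} on a finite non-empty set $X$ is a surjection $\pi : X^7 \to \Ar_s$, for some $s \ge 0$, such that $x \mapsto \pi(x,\ldots,x)$ is injective. Its \emph{relations} are the preimages of $<$ and $\BIT$.
\end{definition}

Every such $X$ has a chart with $s = \lceil \log|X| \rceil$, and every chart has $2^s \ge |X|$.

\begin{lemma} \label{lem:chart}
There is an absolute constant $c$ with the following property. If $X$ has a chart $\pi$ and $Y$ is a non-empty family of subsets of $X$, then $Y$ has a chart whose relations are defined, with parameters, by formulae of length at most $c$ in the structure $(X,Y,\in)$ expanded by the relations of $\pi$.
\end{lemma}
\begin{proof}
Let $n = |Y|$. If $n \le 135^3$, name all members of $Y$ by parameters. Otherwise $\pi$ makes $Y$ a definable family of subsets of $\Ar_s$, and Theorem~\ref{thm:numbering} identifies $Y$ with a subset of some $\Ar_{s'}$. Put $r = \lfloor (\log n)/3 \rfloor$ and take independent random hash functions $h_1,\ldots,h_7$ from $\bits^{s'}$ to $\bits^r$. By Chebyshev's inequality, each fails to map $Y$ onto $\bits^r$ with probability at most $2^{2r}/n \le n^{-1/3}$. The probability that some two members of $Y$ collide under all seven is at most $n^2 2^{-7r} \le 128\,n^{-1/3}$. Since $135\,n^{-1/3} < 1$, some choice avoids all these events. With it as a parameter, $(y_1,\ldots,y_7) \mapsto h_1(y_1)\cdots h_7(y_7)$ is a definable chart.
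\end{proof}

Two formulae $\varepsilon(\overline{u},\overline{v})$ and $\beta(\overline{u},\overline{v})$ \emph{present} an initial segment of $\N$ in a structure if they define the preimages of $<$ and $\BIT$ under some surjection from the tuples onto that segment.

\begin{theorem} \label{thm:interpretation}
Given $q$, one can compute in time $\poly(q)$ formulae $\varepsilon_q$ and $\beta_q$, with variables for parameters, such that the following hold in every structure $A$ of the fixed finite signature.
\begin{enumerate}
\item[(a)] If $|A| \ge 2$, then for some parameters they present $\Ar_s$ with $2^s \ge N_A(q)$.
\item[(b)] For all parameters, they are invariant under an equivalence relation of finite index on the tuples.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (b) is trivial if $|A| = 1$, so let $|A| \ge 2$. Let $X_{q+1}$ be the set of atomic formulae in $x_1,\ldots,x_q$, and let $X_j = \Theta_j(A)$ for $1 \le j \le q$. Each $X_j$ is a non-empty family of subsets of $X_{j+1}$. We represent members of $X_j$ by $j$-tuples, and the $\poly(q)$ members of $X_{q+1}$ by equality patterns of tuples.

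Membership between $X_{q+1}$ and $X_q$, as well as equality and a chart on $X_{q+1}$, are given by explicit tables of size $\poly(q)$. Two types are equal when they have the same members, and $\tp(\overline{b}) \in \tp(\overline{a})$ when $\tp(\overline{a}x) = \tp(\overline{b})$ for some $x$. Lemma~\ref{lem:chart} defines a chart on $X_j$ from one on $X_{j+1}$. There are only finitely many formulae of length at most $c$, up to renaming, so we merge them into one fixed formula in which additional parameters select the case. Further parameters select a level $j$ with $|X_j| = N_A(q)$. The relations $\varepsilon_q$ and $\beta_q$ are those defined at the selected level, with each of their fourteen arguments padded to a $q$-tuple. This gives (a). For any parameters they depend only on the types of the prefixes of these $q$-tuples, which gives (b).

We have described $O(q)$ explicit definitions of length $\poly(q)$, each of which may use the earlier ones. Over structures with at least two elements, such a sequence can be unfolded in polynomial time \cite[Chapter~7]{FR}, \cite{Avi}. For completeness we recall how. One merges the earlier relations into a single relation with a selector and a truth value as extra arguments. One then puts the next definition in prenex form, guesses the truth values of its atoms, and checks them all under one block of universal quantifiers. The earlier formula then occurs only once.
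\end{proof}

\begin{theorem} \label{thm:types}
Let $T$ be a theory in a finite signature that is decidable in time $t$. There is a constant $c$ such that, for every model $A$ of $T$ and every $q \ge 2$,
\[
N_A(q) \le 2^{c\, t(q^c)^2}.
\]
\end{theorem}
\begin{proof}
For a Turing machine $e$, let $\delta_{e,q}$ be the sentence saying that, for some parameters,
\begin{enumerate}
\item $\varepsilon_q$ is the strict part of a total preorder whose classes are respected by $\beta_q$; the least class has no bits; the bits of each successor are obtained by binary increment; and
\item the bits of some element encode an accepting computation table of $e$ on the input $(e,1^q)$.
\end{enumerate}
By Theorem~\ref{thm:interpretation}(b), the first clause holds exactly when the formulae present a finite initial segment of $\N$. The second is written in the usual way with $<$, $+$, $\times$ and $\BIT$. The sentence is computable in time $\poly(|e|+q)$. If it holds in any structure, then $e$ accepts $(e,1^q)$.

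Let $e_0$ be the machine that accepts $(e,1^q)$ if $\lnot\delta_{e,q}$ holds in all models of $T$, and rejects otherwise. On $(e_0,1^q)$ it halts in time $O(t(q^{c'}))$ for a constant $c'$. If it rejected, then $\delta_{e_0,q}$ would have a model, and so it would accept. Therefore it accepts, and $\delta_{e_0,q}$ is false in every model of $T$.

The table of this accepting computation has $O(t(q^{c'})^2)$ bits. Hence no model of $T$ presents $\Ar_s$ with $s$ above that bound. Theorem~\ref{thm:interpretation}(a) gives the result for $|A| \ge 2$, and $N_A(q) = 1$ if $|A| = 1$.
\end{proof}

\section{Feferman-Vaught Decomposition in Elementary Time}
\label{section:fv}

\begin{definition}
Let $\Phi(\overline{x})$ be a formula of a generalised product whose free variables are element variables. A \emph{reduction sequence for $\Phi$ modulo $T$} consists of formulae $\chi_1(\overline{x}),\ldots,\chi_m(\overline{x})$ of the factors and a formula $\Phi^*$ of the index structure such that
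\[
\Phi(\overline{a}) \iff \Phi^*(\sem{\chi_1(\overline{a})},\ldots,\sem{\chi_m(\overline{a})})
\]
for all $\overline{a}$ in every generalised product of models of $T$.
\end{definition}

\begin{theorem} \label{thm:fv}
Let $T$ be a theory in a finite signature that is decidable in time $\exp_k(\poly(n))$, where $k \ge 1$. Then a reduction sequence for $\Phi$ modulo $T$ is computable in time $\exp_{2k+1}(\poly(|\Phi|))$.
\end{theorem}
\begin{proof}
Take $q = |\Phi|$. Rename the element variables so that those in scope at any point are $x_1,\ldots,x_j$ for some $j$. A set interpretation at such a point uses a formula of quantifier rank at most $q-j$. By Theorem~\ref{thm:types}, we can compute a bound $B = \exp_{k+1}(\poly(q))$ on $N_A(q)$ that is valid for all models $A$ of $T$.

Let $\Theta_j$ be the union of the sets $\Theta_j(A)$ over these models. We compute $\Theta_q,\ldots,\Theta_0$ in turn. The candidates for $\Theta_q$ are the sets of atomic formulae. For $j < q$, the candidates for $\Theta_j$ are the subsets of $\Theta_{j+1}$ of size at most $B$. We keep a candidate $\theta$ if $\exists \overline{x}.\,\chi_\theta$ holds in some model of $T$. By (\ref{eq:hintikka}), these formulae have length $B^{O(q)} = \exp_{k+1}(\poly(q))$. Different candidates have different formulae, so there are at most $\exp_{k+2}(\poly(q))$ candidates. Each test takes time $\exp_{2k+1}(\poly(q))$, and $k+2 \le 2k+1$.

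We now translate $\Phi$, representing $x_1,\ldots,x_j$ by set variables $Z^j_\theta$, $\theta \in \Theta_j$, which stand for the sets $\sem{\chi_\theta}$. An atom $S = \sem{\varphi}$ becomes the statement that $S$ is the union of the $Z^j_\theta$ whose type $\theta$ satisfies $\varphi$. This is decided by recursion on $\varphi$ in time $B^{O(q)}$. A subformula $\exists x_{j+1}.\,\Psi$ becomes
\[
\exists (Z^{j+1}_{\theta'})_{\theta' \in \Theta_{j+1}}.\;
I = \mathop{\dot{\bigcup}}_{\theta' \in \Theta_{j+1}} Z^{j+1}_{\theta'} \;\land\;
\bigwedge_{\theta \in \Theta_j} Z^j_\theta \subseteq \bigcup_{\theta' \in \theta} Z^{j+1}_{\theta'} \;\land\; \Psi^*,
\]
where the dot requires the sets to be disjoint. Universal element quantifiers are treated by duality, and everything else is unchanged.

The translation is correct by induction. A witness for $x_{j+1}$ induces such a partition. Conversely, given the partition, an index $i \in Z^j_\theta \cap Z^{j+1}_{\theta'}$ has $\theta' \in \theta$. So $x_{j+1}(i)$ can be chosen in $A_i$ to realise $\theta'$. The output has size $\exp_{k+2}(\poly(q))$.
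\end{proof}

The counting index structure has an elementary theory, whether $I$ is fixed or ranges over all sets \cite{FV,KNR}. Indeed, one replaces the set variables in scope by the sizes of their Venn regions, taken in $\N \cup \{\infty\}$. A set quantifier splits each size into two summands. This gives a sentence of exponential size about $(\N \cup \{\infty\},+)$, which is interpretable in Presburger arithmetic, an elementary theory \cite{FR}.

\begin{corollary} \label{cor:products}
In a finite signature, the following hold.
\begin{enumerate}
\item[(a)] The generalised power of $A$ over an index structure $\Ind$ on a non-empty set has an elementary theory if and only if $Th(A)$ and $Th(\Ind)$ are elementary.
\item[(b)] If $Th(A)$ is elementary, then so is the theory of every direct power of $A$, and of every weak direct power of $A$ with a named base point.
\item[(c)] If $T$ is elementary, then so is the theory of the class of all direct products of models of $T$.
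\item[(d)] If $Th(A)$ and $Th(A')$ are elementary, then so is $Th(A \times A')$.
\end{enumerate}
\end{corollary}
\begin{proof}
For a sentence $\Phi$, the free variables of $\Phi^*$ describe the partition of $I$ according to the types in $\Theta_0$ of the factors.

(a) For $T = Th(A)$ there is one such type, so it remains to decide $\Phi^*(I)$ in $\Ind$. Conversely, the power contains $\Ind$, and $A \models \varphi$ is expressed by $\sem{\varphi} = I$.

(b) This follows from (a) and Example~\ref{ex:counting}.

(c) Every partition indexed by $\Theta_0$ arises from a family of models of $T$. So we quantify universally over the partition and over the size of $I$.

(d) Take $T = Th(A) \cap Th(A')$ and $|I| = 2$. Then $\Theta_0$ consists of the types of $A$ and $A'$, and we evaluate $\Phi^*$ on a partition with no empty part.
\end{proof}

\section{Decision Procedure for SFAs with Quantified Cardinality Constraints}
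\label{section:sfa}

An SFA over a structure $A$ is a finite automaton whose transitions carry first-order formulae $\psi(x)$. Such a transition may read any element of $A$ satisfying $\psi$. In \cite{Raya}, the accepted word is subject to a quantifier-free constraint on the sets $\sem{\varphi(x)}$ and their cardinalities. We allow the constraint to quantify over words of the same length, sets of positions and natural numbers.

\begin{definition}
The \emph{quantified satisfiability problem} over $A$ has as input an SFA $M$ and a formula $\Phi(x)$ of the generalised power over the counting index structure. It asks whether $M$ accepts a word $w$ such that $\Phi(w)$ holds in the power of $A$ indexed by the positions of $w$.
\end{definition}

\begin{corollary} \label{cor:sfa}
Let $A$ be a structure in a finite signature. The quantified satisfiability problem over $A$ is elementary if and only if $Th(A)$ is elementary.
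\end{corollary}
\begin{proof}
$\Rightarrow)$ A sentence can be used as the guard of the only transition of an automaton, leading from the initial state to a different, final state.

$\Leftarrow)$ Run the proof of Theorem~\ref{thm:fv} for $T = Th(A)$, with $q = |\Phi| + |M|$. Every type in $\Theta_1$ is realised in $A$ and decides all guards, so $M$ becomes an ordinary automaton over the alphabet $\Theta_1$. An existential Presburger formula $\rho$ for its Parikh image is computable in polynomial time \cite{SSMH}. The answer is positive exactly when some finite set has a partition $(Z_\theta)_{\theta \in \Theta_1}$ that satisfies $\Phi^*$ and whose cardinalities satisfy $\rho$. This is a question of elementary size about counting index structures.
\end{proof}

Here only the automaton sees the order of the positions. If $\Phi$ could refer to it, the problem would be non-elementary for every $A$, because the monadic second-order theory of finite linear orders is non-elementary \cite{Sto74}.

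\section{Conclusion}
\label{section:conclusion}

We have shown that, in a finite signature, the Feferman-Vaught theorem remains true when ``decidable'' is replaced by ``decidable in elementary time''. The reason is that many types always allow short formulae to describe long computations. An elementary theory therefore has elementarily many types, which is the bound that Rackoff's method had to assume. Read in the other direction, Theorem~\ref{thm:types} is a general lower bound: to prove a theory non-elementary, it is enough to count its types.

We do not know whether the height $2k+1$ in Theorem~\ref{thm:fv} can be lowered to $k+O(1)$. It would also be interesting to find a version of Theorem~\ref{thm:interpretation} for a fixed number of quantifier alternations, which would connect the present bounds with the existential ones of \cite{Raya,HJL}.

\begin{thebibliography}{99}
\small

\bibitem{Ajt} M. Ajtai. Approximate counting with uniform constant-depth circuits. In \emph{Advances in Computational Complexity Theory}, DIMACS Series 13, 1993.

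\bibitem{AMRT} A. Andersson, P. B. Miltersen, S. Riis and M. Thorup. Static dictionaries on AC$^0$ RAMs: query time $\Theta(\sqrt{\log n/\log\log n})$ is necessary and sufficient. \emph{FOCS}, 1996.

\bibitem{Avi} J. Avigad. Eliminating definitions and Skolem functions in first-order logic. \emph{ACM Trans. Comput. Logic} 4, 2003.

\bibitem{Bes} A. B\`es. An application of the Feferman-Vaught theorem to automata and logics for words over an infinite alphabet. \emph{Log. Methods Comput. Sci.} 4, 2008.

\bibitem{CDL} A. Chiu, G. Davida and B. Litow. Division in logspace-uniform NC$^1$. \emph{RAIRO Theor. Inform. Appl.} 35, 2001.

\bibitem{CV} R. Cole and U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. \emph{Inform. Control} 70, 1986.

\bibitem{CH} K. J. Compton and C. W. Henson. A uniform method for proving lower bounds on the computational complexity of logical theories. \emph{Ann. Pure Appl. Logic} 48, 1990.

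\bibitem{DGKS} A. Dawar, M. Grohe, S. Kreutzer and N. Schweikardt. Model theory makes formulas large. \emph{ICALP}, 2007.

\bibitem{FV} S. Feferman and R. L. Vaught. The first order properties of products of algebraic systems. \emph{Fund. Math.} 47, 1959.

\bibitem{FR} J. Ferrante and C. W. Rackoff. \emph{The Computational Complexity of Logical Theories}. Lecture Notes in Mathematics 718, Springer, 1979.

\bibitem{FiR} M. J. Fischer and M. O. Rabin. Super-exponential complexity of Presburger arithmetic. \emph{SIAM-AMS Proceedings} 7, 1974.

\bibitem{GPSST} J. Gajarsk\'y, M. Pilipczuk, M. Soko{\l}owski, G. Stamoulis and S. Toru\'nczyk. Elementary first-order model checking for sparse graphs. \emph{LICS}, 2024. arXiv:2401.16230.

\bibitem{HJL} M. Hague, A. Je\.z and A. W. Lin. Parikh's theorem made symbolic. \emph{POPL}, 2024. Corrected version: arXiv:2311.03901.

\bibitem{HR} T. Hartman and R. Raz. On the distribution of the number of roots of polynomials and explicit weak designs. \emph{Random Structures Algorithms} 23, 2003.

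\bibitem{HHS} F. Harwath, L. Heimberg and N. Schweikardt. Preservation and decomposition theorems for bounded degree structures. \emph{Log. Methods Comput. Sci.} 11, 2015.

\bibitem{HLW} D. Haussler, N. Littlestone and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. Comput.} 115, 1994.

\bibitem{Imm} N. Immerman. \emph{Descriptive Complexity}. Springer, 1999.

\bibitem{ISW} R. Impagliazzo, R. Shaltiel and A. Wigderson. Reducing the seed length in the Nisan-Wigderson generator. \emph{Combinatorica} 26, 2006.

\bibitem{KNR} V. Kun\v{c}ak, H. H. Nguyen and M. Rinard. Deciding Boolean algebra with Presburger arithmetic. \emph{J. Automat. Reason.} 36, 2006.

\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.

\bibitem{Mos} A. Mostowski. On direct products of theories. \emph{J. Symbolic Logic} 17, 1952.

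\bibitem{Nair} M. Nair. On Chebyshev-type inequalities for primes. \emph{Amer. Math. Monthly} 89, 1982.

\bibitem{Nep} V. A. Nepomnja\v{s}\v{c}i\u{\i}. Rudimentary predicates and Turing calculations. \emph{Soviet Math. Dokl.} 11, 1970.

\bibitem{NW} N. Nisan and A. Wigderson. Hardness vs randomness. \emph{J. Comput. System Sci.} 49, 1994.

\bibitem{Rac} C. Rackoff. On the complexity of the theories of weak direct powers. \emph{J. Symbolic Logic} 41, 1976.

\bibitem{Raya} R. Raya. The complexity of satisfiability checking for symbolic finite automata. arXiv preprint, July 2023.

\bibitem{San} A. Sankaran. Feferman-Vaught decompositions for prefix classes of first order logic. arXiv:2112.15064.

\bibitem{Sch} N. Schweikardt. Arithmetic, first-order logic, and counting quantifiers. \emph{ACM Trans. Comput. Logic} 6, 2005.

\bibitem{SSMH} H. Seidl, T. Schwentick, A. Muscholl and P. Habermehl. Counting in trees for free. \emph{ICALP}, 2004.

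\bibitem{Sto74} L. J. Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.

\bibitem{Sto83} L. J. Stockmeyer. The complexity of approximate counting. \emph{STOC}, 1983.

\bibitem{TUZ} A. Ta-Shma, C. Umans and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. \emph{Combinatorica} 27, 2007.

\bibitem{Tre} L. Trevisan. Extractors and pseudorandom generators. \emph{J. ACM} 48, 2001.

\end{thebibliography}

\end{document}
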